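# Naive Bayes Recovers Local Affinities from Positive and Unlabeled Pairs under Unknown Folding Constraints

Claude

*Autonomous unpublished manuscript*

ABSTRACT. *Disulfide bridges can be predicted by training a Naive Bayes classifier on bonded (positive) and arbitrary (unlabeled) pairs of cysteines, then computing a maximum-weight matching. Bonded pairs, however, are the winners of a competition whose rules are unknown. We prove that the method nevertheless recovers the local affinity, up to a scale factor and terms that do not affect matchings. The main hypotheses are that amino acids are independent and that the affinity is spread over many positions. The temperature and the non-local energy are unknown and arbitrary, provided the latter is independent of the local sequences and does not drown the affinity. Proteins with two bridges then suffice to predict almost all of the highest-affinity connectivity in proteins with superpolynomially many bridges. The same procedure with the exact Bayes posterior is inconsistent.*

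RÉSUMÉ. *Nous montrons que le classifieur naïf de Bayes, appris sur des paires liées et des paires non étiquetées, retrouve une affinité locale répartie sur de nombreuses positions, sans connaître la température ni l'énergie non locale. Il prédit alors presque tout le couplage optimal, tandis que le même procédé fondé sur la probabilité a posteriori exacte n'est pas consistant.*

KEYWORDS: *positive and unlabeled data, Naive Bayes, statistical potentials, random matchings*

MOTS-CLÉS : *données positives et non étiquetées, classifieur naïf de Bayes, potentiels statistiques, couplages aléatoires*

## 1. Introduction

We study a problem of learning from positive and unlabeled data in which the positive examples are selected by a competition. It comes from (Magnan, 2006). A protein contains $2n$ cysteines, each described by a *window* of $m$ neighboring amino acids, and its disulfide bridges form a perfect matching. Two windows have a *local affinity* $w(x,y)$, a sum of contributions of pairs of amino acids. Since a cysteine takes only one partner, two windows of high affinity may remain unbonded. The data therefore consist of:

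– positive examples, the bonded pairs;

– unlabeled examples, the pairs that could have been formed.

Magnan fits a Naive Bayes classifier to such data and predicts the bridges by a maximum-weight matching. The identifiability theorem of that paper concerns positive examples drawn from a class-conditional distribution. But whether a pair is bonded depends on all its rivals, on the geometry of the chain and on thermal noise. The question behind the application thus remains: does the method extract the affinity, or an artefact of the competition?

This is an instance of an older question. The logarithm of the ratio between bonded and background frequencies is a *statistical potential* (Miyazawa *et al.*, 1985). Its relation to true energies has been argued for through the random energy model (Finkelstein *et al.*, 1995) and challenged by lattice simulations (Thomas *et al.*, 1996). Later work reinterprets these potentials (Hamelryck *et al.*, 2010), or replaces them by estimators that assume equilibrium sampling (Mullinax *et al.*, 2010).

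We answer the question for independent random windows. The bonds maximize the total affinity plus an arbitrary unknown function of the whole structure, independent of the windows. The affinity is required to have stable rank at least polylogarithmic in $n$.

– **Identification (Theorems 1 and 2).** The Naive Bayes score is close to a multiple of $w$, plus terms $a(x)+a(y)$ that no perfect matching can detect. To leading order the unknown mechanism affects only the multiple, and the class prior need not be estimated. This holds for all contact structures with prescribed bounded valences.

– **Prediction (Theorem 3).** When that multiple is not too small, the predicted matching shares all but a vanishing fraction of its bridges with the matching of highest true affinity. The training proteins may be much smaller than the test protein.

– **Failure of the Bayes posterior (Theorem 4).** For every $n\ge2$, weighting pairs by the exact probability of a bond, its logarithm or its log-odds leaves an error bounded away from zero.

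The closest rigorous result we know concerns sequence alignment: letter pairs in the best gapless local alignment follow an exponential tilt of the background law (Karlin *et al.*, 1990, Dembo *et al.*, 1994). There, one pair of segments is selected by a known rule. Recovery up to scale under an unknown mechanism is familiar in regression and discrete choice (Brillinger, 1983, Ruud, 1983, Li *et al.*, 1989), and it inspired Theorem 1. Those results need Gaussian covariates or linear conditional expectations, whereas our pairs are discrete and share their windows.

Methods designed for matchings optimize a structured loss (Taskar *et al.*, 2005), specify the noise (Dupuy *et al.*, 2014), assume that better matchings are more probable (Fox, 2010), or observe an exact transport plan (Peyré *et al.*, 2026). To our knowledge, none of this work shows that frequency counts recover the affinity under an unknown non-local energy, or that they recover the optimal matching.

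Section 2 describes the model and the algorithm. Section 3 proves identification. Section 4 shows that optimal matchings are stable, and Section 5 applies this to prediction.

## 2. Preliminaries

Sections 2.1 and 2.2 define the model, Section 2.3 gives the algorithm, and Section 2.4 collects elementary bounds.

### 2.1. *Windows and local affinities*

A protein has $N\ge4$ sites, and we put $L=\log N$. The windows $X_1,\dots,X_N$ are independent with law $\mu=\mu_1\otimes\dots\otimes\mu_m$. Each $\mu_k$ gives probability at least $\eta>0$ to every letter of a finite alphabet.

A *coding* is a symmetric set $\mathcal C$ of pairs of positions. Magnan's simple coding uses the pairs $(k,k)$, the double coding adds the reversed alignment, and the crossed coding uses all pairs. A *local affinity* is a symmetric function

$$w(x,y)=\sum_{(k,l)\in\mathcal C}w_{kl}(x^k,y^l).$$

Let $\varphi^k$ be a vector of functions forming an orthonormal basis of the centered functions in $L^2(\mu_k)$. Its dimension is at most $1/\eta$, and $|\varphi^k|^2\le1/\eta$. Let $\varphi(x)$ be the concatenation of the $\varphi^k(x^k)$. Expanding the tables $w_{kl}$ gives

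$$w(x,y)=\sigma\,\varphi(x)^{\top}A\,\varphi(y)+a(x)+a(y),\qquad \|A\|_F=1, \qquad [1]$$

with $A$ symmetric and supported on the blocks in $\mathcal C$. We assume $\sigma>0$. Our small parameter is

$$\rho=\|A\|_{\rm op}\le 1,$$

so that $\rho^{-2}$ is the stable rank of $A$. For the simple coding with $m$ identical positions, $\rho\le m^{-1/2}$.

Write $\varphi_i=\varphi(X_i)$ and $W_{ij}=\varphi_i^\top A\varphi_j$. The variables $W_{ij}$, $i<j$, are centered, uncorrelated and of variance 1. For any edge weights $y$ and graph $G$, let $y(G)$ be the total weight of $G$.

### 2.2. *Formation of the bonds*

Let $\mathcal G$ be a nonempty family of simple graphs on the sites. All its members have the same degree at each site, at most $\Delta$, and hence the same number $n\ge1$ of edges. For disulfide bridges, $\Delta=1$. The observed structure is

$$G\in\operatorname*{argmax}_{G'\in\mathcal G}\Big\{\sum_{ij\in G'}w(X_i,X_j)+H(G')\Big\}. \qquad [2]$$

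Here $H:\mathcal G\to\mathbb R$ is any random function independent of the windows, and ties are broken in any way. Adding independent Gumbel variables to $H$ gives the Gibbs distribution at any temperature, so that case is included. The learner knows neither $\mathcal G$ nor the law of $H$.

Since the degrees are fixed, $G$ maximizes $\sigma W+H$. We define the *signal* as the mean standardized affinity of a bond:

$$z=\mathbb E\,W(G)/n .$$

Throughout, $K$ denotes constants depending only on $\eta$ and $\Delta$.

### 2.3. *The Naive Bayes score*

The attributes of a pair $(x,y)$ are the letter pairs $(x^k,y^l)$ for $(k,l)\in\mathcal C$. We do not assume that they are independent in either class.

---

**Algorithm 1** NB from bonded and unlabeled pairs

**Require:** $T$ annotated proteins, a number $\alpha\in[0,1/2]$, the windows of a new protein

1) In each training protein, compute the frequency table of each attribute over the bonded pairs, taken in both orders. Average over the proteins to get $\hat\pi_{kl}$.

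2) Do the same with all ordered pairs of distinct sites to get $\hat\nu_{kl}$.

3) Put $\hat q_{kl}=(\hat\nu_{kl}-\alpha\hat\pi_{kl})/(1-\alpha)$ and $s_{kl}=\log(\hat\pi_{kl}/\hat q_{kl})$, with value 0 where either term is not positive.

4) Put $\hat w(x,y)=\sum_{\mathcal C}s_{kl}(x^k,y^l)$, and compute a perfect matching $\hat M$ of the new protein with maximal $\hat w$-weight.

**Ensure:** $\hat w$ and $\hat M$

---

Step 3 uses formula [23] of (Magnan, 2006), with $\alpha$ as the class prior. We keep one table per attribute and use neither EM nor an estimate of the prior. The choice $\alpha=0$ gives the usual statistical potential. For proteins with $n$ bridges, $\alpha=1/(2n-1)$ treats the unbonded pairs as negative examples.

### 2.4. *Moment bounds*

We need weak forms of the Hanson–Wright inequality.

**Lemma 1.** *For $q\ge2$, $i\ne j$ and any matrix $B$ of suitable size,*

$$\big\||B\varphi_i|\big\|_q\le K\sqrt q\,\|B\|_F,\qquad \|\varphi_i^\top B\varphi_j\|_q+\|\varphi_i^\top B\varphi_i-\operatorname{tr}B\|_q\le Kq\|B\|_F .$$

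*Proof.* Hoeffding's inequality gives $\|\langle v,\varphi_i\rangle\|_q\le K\sqrt q\,|v|$. Summing squares over the rows of $B$ and applying Minkowski's inequality proves the first bound. Conditioning on $\varphi_j$ then bounds the bilinear form.

In the quadratic form, the centered diagonal blocks are independent and bounded by $K\|B_{kk}\|_F$, so Hoeffding's inequality applies again. The other blocks sum to four times the average, over all sets $I$ of positions, of $\sum_{k\in I,l\notin I}(\varphi_i^k)^\top B_{kl}\varphi_i^l$. Each of these is a bilinear form in independent vectors. □

For at most $N^2$ variables $Y_s$ and $r\le4$, we have $\|\max_s|Y_s|\|_r\le2\max_s\|Y_s\|_{4L}$. We use this together with Lemma 1 without further comment.

**Property 1.** *We always have $0\le z\le KL$. Suppose that $\mathcal G$ is the set of all perfect matchings. Then $z\ge\min(\sigma,1)/K$ if $G$ is drawn with probability proportional to $e^{w(G)}$, and $z\ge1/K$ if $H=0$.*

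*Proof.* Let $G_0$ maximize $H$, chosen independently of the windows. Then $W(G)\ge W(G_0)$ and $\mathbb EW(G_0)=0$, so $z\ge0$. Also $z\le\mathbb E\max_{i<j}|W_{ij}|\le KL$.

Let $\Psi(\sigma)=\mathbb E\log\operatorname{avg}_Me^{\sigma W(M)}$, the average being over perfect matchings. In the Gibbs case, convexity gives $nz=\Psi'(\sigma)\ge\Psi(\sigma)/\sigma$.

To draw a uniform matching, split the sites at random into $\lfloor n/2\rfloor$ quadruples and possibly one pair. In each quadruple, retain two of the three matchings at random, and then choose between them. Jensen's inequality gives

$$\Psi(\sigma)\ge\lfloor n/2\rfloor\,\mathbb E\log\cosh(\sigma Y),\qquad Y=\tfrac12(W_{12}+W_{34}-W_{13}-W_{24}).$$

As $\mathbb EY^2=1$ and $\mathbb EY^4\le K$, we have $P(|Y|\ge1/2)\ge1/K$. This proves the Gibbs bound. When $H=0$, the signal is at least that of the Gibbs law with $\sigma=1$. □

## 3. Identifiability of local affinities from positive and unlabeled pairs

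Once all windows but one are fixed, the whole mechanism [2] reduces to a list of offsets attached to the possible neighborhoods of the remaining site. Section 3.1 gives estimates that are uniform in these offsets. Sections 3.2 and 3.3 deduce identification and estimation.

### 3.1. *Replacing one window by Gaussian noise*

Call $F:\mathbb R^p\to\mathbb R$, with $p\le N$, a *selection function* if

$$F(y)=\max_s\{\langle c_s,y\rangle+h_s\},$$

where $s$ takes at most $N^\Delta$ values, the $h_s$ are real, and the $c_s$ have nonnegative integer entries with sum at most $\Delta$. The next proof uses the smoothing and interpolation method of (Chatterjee, 2005, Chernozhukov *et al.*, 2013).

**Lemma 2.** *Let $(U,V)=\sum_k(U_k,V_k)$ be a sum of independent centered vectors in $\mathbb R^p\times\mathbb R^p$, with $|U_k|_\infty\le a_k$ and $|V_k|_\infty\le b_k$. Let $g$ be an independent standard Gaussian vector. Let $D$ be the largest absolute entry of $\operatorname{Cov}(U)-I$ and $\operatorname{Cov}(U,V)$, and let $\Theta=\sum_ka_k(a_k+b_k)^2$. Every selection function satisfies*

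$$|\mathbb EF(U+V)-\mathbb EF(g)|\le K\Big(\sqrt{LD}+(L^2\Theta)^{1/3}+\sqrt L\;\mathbb E|V|_\infty^2\Big).$$

*Proof.* Put $f(y)=\beta^{-1}\log\sum_s e^{\beta(\langle c_s,y\rangle+h_s)}$, so that $0\le f-F\le\Delta L/\beta$. Let $p_s$ be the normalized terms of this sum. The second and third derivatives of $f$ are $\beta$ and $\beta^2$ times the corresponding central moments of $c_s$ under $(p_s)$. The sums of their absolute entries are therefore at most $K\beta$ and $K\beta^2$.

Let $Y_t=\sqrt t\,U+\sqrt{1-t}\,g+V$. Gaussian integration by parts gives

$$\frac d{dt}\mathbb Ef(Y_t)=\frac1{2\sqrt t}\sum_k\mathbb E\langle U_k,\nabla f(Y_t)\rangle-\frac12\mathbb E\operatorname{tr}\nabla^2f(Y_t).$$

Put $Z_k=\sqrt t\,U_k+V_k$ and expand $\nabla f$ at $Y_t-Z_k$, which is independent of $(U_k,V_k)$. Moving the Hessian back to $Y_t$ costs an error of the same order as the remainder, so

$$\mathbb E\langle U_k,\nabla f(Y_t)\rangle=\big\langle\mathbb E\,U_kZ_k^\top,\ \mathbb E\nabla^2f(Y_t)\big\rangle+O\big(\beta^2a_k(a_k+b_k)^2\big).$$

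Now $\sum_k\mathbb E\,U_kZ_k^\top=\sqrt t\operatorname{Cov}(U)+\operatorname{Cov}(U,V)$. Hence the derivative is at most $Kt^{-1/2}(\beta D+\beta^2\Theta)$ in absolute value, and

$$|\mathbb Ef(U+V)-\mathbb Ef(g+V)|\le K(\beta D+\beta^2\Theta).$$

It remains to remove $V$. We have

$$\nabla^2f=\frac\beta2\sum_{s,s'}p_sp_{s'}(c_s-c_{s'})(c_s-c_{s'})^\top .$$

Each $c_s-c_{s'}$ has at most $2\Delta$ nonzero entries, so $0\le v^\top\nabla^2f\,v\le2\Delta|v|_\infty^2\operatorname{tr}\nabla^2f$. Moreover, for every $y$,

$$\mathbb E\operatorname{tr}\nabla^2f(g+y)=\mathbb E\langle g,\nabla f(g+y)\rangle\le\Delta\,\mathbb E|g|_\infty\le K\sqrt L .$$

Since $\mathbb EV=0$, Taylor's formula for $y\mapsto\mathbb Ef(g+y)$ gives $|\mathbb Ef(g+V)-\mathbb Ef(g)|\le K\sqrt L\,\mathbb E|V|_\infty^2$. Finally take $\beta=\min\{(L/D)^{1/2},(L/\Theta)^{1/3}\}$. □

**Lemma 3.** *Fix a site $i$, a set $J$ of other sites, and a matrix $B$ with $\|B\|_F\le1$ and $\operatorname{tr}(AB)=0$. Let $U=(W_{ij})_{j\in J}$ and $V=(\varphi_i^\top B\varphi_j)_{j\in J}$. Let $F$ be a random selection function such that $X_i$ is independent of $(F,(X_j)_{j\in J})$. For an independent standard Gaussian vector $g$,*

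$$|\mathbb E[F(U+V)-F(g)]|\le K\big(L^{7/6}\rho^{1/3}+L^{5/2}\|B\|_F^2\big).$$

*Proof.* Condition on $F$ and $(X_j)_{j\in J}$, and apply Lemma 2 with one summand for each position of $X_i$.

The conditional covariances have entries $\varphi_j^\top A^2\varphi_l$ and $\varphi_j^\top AB\varphi_l$. The matrices $A^2$ and $AB$ have traces 1 and 0, and Frobenius norms at most $\rho$. Thus $\mathbb ED\le KL\rho$.

Let $A_k$ and $B_k$ be the blocks of rows for position $k$. We may take

$$a_k=\eta^{-1/2}\max_{j\in J}|A_k\varphi_j|,\qquad b_k=\eta^{-1/2}\max_{j\in J}|B_k\varphi_j|.$$

Since $\|A_k\|_F\le\eta^{-1/2}\rho$, Hölder's inequality gives

$$\mathbb E\Theta\le KL^{3/2}\sum_k\|A_k\|_F\big(\|A_k\|_F+\|B_k\|_F\big)^2\le KL^{3/2}\rho .$$

Lastly, $\mathbb E|V|_\infty^2\le KL^2\|B\|_F^2$. Average the conditional bound using Jensen's inequality, and note that $L\rho^{1/2}\le L^{7/6}\rho^{1/3}$. □

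### 3.2. *Identification of the affinity from the law of a bonded pair*

Let $(X,Y)$ be the windows of a uniformly chosen oriented edge of $G$. Both have law $\mu$, because the degrees are fixed. With $C=\mathbb E\,\varphi(X)\varphi(Y)^\top$, the attribute laws of the positive examples are therefore

$$\frac{P(X^k=a,\,Y^l=b)}{\mu_k(a)\mu_l(b)}=1+\varphi^k(a)^\top C_{kl}\,\varphi^l(b). \qquad [3]$$

**Theorem 1.** *For every family $\mathcal G$, every law of $H$ and every $\sigma>0$,*

$$\|C-zA\|_F\le KL^2\rho^{1/6}.$$

*Proof.* The matrix $C$ is symmetric and $\langle C,A\rangle=z$. So it suffices to bound $\langle C,B\rangle$ from above when $B$ is symmetric, $\|B\|_F=1$ and $\operatorname{tr}(AB)=0$.

Fix a site $i$ and let $U=(W_{ij})_{j\neq i}$. For each possible neighborhood $s$ of $i$, let $c_s$ be its indicator vector. Let $h_s$ be the maximum of $W(G')-\langle c_s,U\rangle+H(G')/\sigma$ over the graphs $G'\in\mathcal G$ with that neighborhood. The $h_s$ do not involve $X_i$. They define a selection function $F$, and the actual neighborhood of $i$ attains $F(U)$.

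For $0<t\le1$ and $V=(t\varphi_i^\top B\varphi_j)_{j\ne i}$, it follows that

$$t\sum_{j:\,ij\in G}\varphi_i^\top B\varphi_j\le F(U+V)-F(U).$$

Apply Lemma 3 to $tB$ and to the zero matrix, and subtract:

$$\mathbb E\sum_{j:\,ij\in G}\varphi_i^\top B\varphi_j\le K\big(L^{7/6}\rho^{1/3}/t+L^{5/2}t\big).$$

For $t=\rho^{1/6}L^{-2/3}$ this is at most $KL^2\rho^{1/6}$. Sum over the at most $2n$ sites of positive degree and divide by $2n$. □

**Remark.** Some relation between $\rho$ and $L$ is necessary. Take uniform letters in $\{-1,0,1\}$, $w(x,y)=\sum_kx^ky^k$, all perfect matchings, $H=0$ and $n=9^m$. The observed matching minimizes $\sum_{ij\in G}|X_i-X_j|^2$, and pairing equal windows shows that the minimum is at most $2m3^m$. All but a fraction $2m3^{-m}$ of the bonds thus join equal windows, and $\|C-I_{2m}\|_F\to0$. Since $A$ has rank $m$, we get $\|C-zA\|_F\ge\sqrt m-o(1)$. Here $L$ is of order $\rho^{-2}$.

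### 3.3. *Estimation by Naive Bayes*

Consider $T$ independent training proteins with the same $\mu$ and $w$. Each may have its own size, at most $N$, its own $\mathcal G$ and its own law of $H$. From now on $z$ is the average of their signals. Put

$$\delta=L^2\rho^{1/6}+\sqrt{|\mathcal C|/T}. \qquad [4]$$

**Theorem 2.** *There is $K$ such that, if $K\delta\le\zeta<1$, the following holds with probability at least $1-\zeta$. For every $\alpha\in[0,1/2]$,*

$$(1-\alpha)\hat w(x,y)=\varphi(x)^\top\hat A\,\varphi(y)+\hat a(x)+\hat a(y),\qquad \|\hat A-zA\|_F\le KL\delta/\zeta .$$

*Proof.* Work in the Hilbert space $\bigoplus_{(k,l)\in\mathcal C}L^2(\mu_k\otimes\mu_l)$. Matrices supported on $\mathcal C$ embed isometrically through $B\mapsto((\varphi^k)^\top B_{kl}\varphi^l)_{kl}$. Put

$$p_{kl}=\frac{\hat\pi_{kl}}{\mu_k\otimes\mu_l}-1,\qquad u_{kl}=\frac{\hat\nu_{kl}}{\mu_k\otimes\mu_l}-1,\qquad r=\|p-zA\|+\|u\| .$$

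We have $\mathbb Eu=0$. By [3] and Theorem 1, $\|\mathbb Ep-zA\|\le KL^2\rho^{1/6}$. Both $p$ and $u$ are averages of $T$ independent vectors of squared norm at most $|\mathcal C|/\eta^2$. Hence $\mathbb Er\le K\delta$, and $r\le K\delta/\zeta$ with probability at least $1-\zeta$.

On this event, the largest absolute value $\vartheta$ of an entry of the tables $p_{kl}$ and $u_{kl}$ satisfies

$$\vartheta\le K(r+z\rho)\le K\delta/\zeta .$$

It is at most $1/8$ if the constant in the hypothesis is large enough. Since

$$s=\log(1+p)-\log\Big(1+\frac{u-\alpha p}{1-\alpha}\Big),$$

we have $|(1-\alpha)s-(p-u)|\le K\vartheta(|p|+|u|)$ entrywise. Using $z\le KL$, we obtain

$$\|(1-\alpha)s-zA\|\le r+K\vartheta(z+r)\le KL\delta/\zeta .$$

The function $(1-\alpha)\hat w$ is symmetric, and its matrix $\hat A$ is the orthogonal projection of $(1-\alpha)s$ onto the embedded matrices. This proves the bound. □

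## 4. Stability of the optimal connectivity

An accurate score gives a matching of nearly optimal weight. We must show that such a matching has nearly the right edges. For $N=2n$, edge weights $y$ and $\lambda\ge0$, define

$$Z_\lambda(y)=\max_{M,M'}\{y(M)+y(M')+\lambda|M\setminus M'|\},$$

where $M$ and $M'$ range over all perfect matchings. Section 4.1 treats Gaussian weights, and Section 4.2 passes to the dependent weights $W$.

### 4.1. *Gaussian weights*

The next lemma is a Gaussian form of the asymptotic essential uniqueness of (Aldous, 2001), whose argument on alternating paths we adapt. The recursion on the tree is that of (Gamarnik *et al.*, 2006), and the use of partial matchings follows (Wästlund, 2012). We give a full proof because we need the scale $1/\sqrt{\log n}$.

**Lemma 4.** *Let the $g_{ij}$ be independent standard Gaussian weights. For every $\varepsilon>0$ there is $\theta>0$ such that, for all $n\ge2$ and $0<\lambda\le\theta/\sqrt{\log 2n}$,*

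$$\mathbb E[Z_\lambda(g)-Z_0(g)]\le\varepsilon\lambda n .$$

*Proof.* Let $M^*$ be optimal and let $(M,M')$ attain $Z_\lambda$. Then $Z_\lambda-Z_0\le\lambda|M\setminus M'|$ and

$$2g(M^*)-g(M)-g(M')\le\lambda n. \qquad [5]$$

We show that [5] implies $\mathbb E|M\setminus M'|\le\varepsilon n$. For fixed $n$ and small $\lambda$, this follows from the almost sure uniqueness of $M^*$. We may therefore assume that $N$ exceeds a constant depending on $\varepsilon$.

*Step 1: local limit.* Define $b$ by $P(g_{12}>b)=1/N$. Then $b^2\sim2L$ and $b^2\le2L$. Fix $a>0$ and put $y_{ij}=b(g_{ij}-b)+a$. In terms of $y$, the deficit in [5] is at most $\theta N$.

By Mills' ratio, $N$ times the density of $y_{ij}$ at $t$ converges to $e^{a-t}$ and is bounded by a constant multiple of it. Consider the graph of edges with $y>0$. Its weighted neighborhoods of any fixed radius converge in total variation to those of a Galton–Watson tree. In that tree, the weights from a vertex to its children form a Poisson process of intensity $e^{a-t}dt$ on $(0,\infty)$.

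*Step 2: messages.* On the positive edges of either graph, define $\xi^0=0$ and

$$\xi^{R+1}_{v\to j}=\max\Big(0,\ \max_{l\ne j}\,(y_{vl}-\xi^R_{l\to v})\Big).$$

Call $o_{vj}=y_{vj}-\xi_{j\to v}$ the *offer* of $j$ to $v$.

On the tree, let $\xi^R$ be a message from a child to its parent, and put $\Lambda_R=e^a\,\mathbb Ee^{-\xi^R}$. The positive offers from the children of a vertex form a Poisson process of intensity $\Lambda_Re^{-t}dt$. Consequently

$$\Lambda_R\Lambda_{R+1}=e^a(1-e^{-\Lambda_R}).$$

The even iterates $\xi^{2R}$ increase, the odd ones decrease, and $\xi^{2R}\le\xi^{2R+1}$. The even and odd limits $\Lambda,\Lambda'>0$ of $\Lambda_R$ satisfy $e^a(1-e^{-\Lambda})=\Lambda\Lambda'=e^a(1-e^{-\Lambda'})$, so they are equal. Thus messages toward the root converge almost surely, and the others converge by induction on depth. Also $\Lambda^2=e^a(1-e^{-\Lambda})$, so $\Lambda\to\infty$ as $a\to\infty$.

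Almost surely the limiting offers are nonzero and the positive offers at each vertex are distinct. Their rankings therefore stabilize as $R\to\infty$.

*Step 3: a dual certificate.* At a vertex $v$, let $t_1\ge t_2\ge t_3$ be the three largest positive offers, padded with zeros. Put

$$u_v=(t_1+t_2)/2,\qquad \kappa_v=(t_2-t_3)/2\le u_v .$$

Let $M_0$ consist of the edges carrying the best positive offer at both ends. Let $Q$ consist of those carrying one of the two best positive offers at both ends. Then $M_0$ is a matching and $Q$ has degrees at most 2.

For the limiting messages on the tree,

$$y_{vj}=\tfrac12(o_{vj}+\xi_{v\to j})+\tfrac12(o_{jv}+\xi_{j\to v}).$$

The first term equals $u_v$ if $j$ makes one of the two best positive offers to $v$. Otherwise it is at most $u_v-\kappa_v$. Therefore

$$y_{vj}\le u_v+u_j-\min(\kappa_v,\kappa_j)\,\mathbf 1\{vj\notin Q\}, \qquad [6]$$

with equality on $Q$. Moreover, $j$ makes the best positive offer to $v$ exactly when $y_{vj}>\xi_{v\to j}+\xi_{j\to v}$. This condition is symmetric, so $M_0$ covers exactly the vertices with $u_v>0$. The root is uncovered with probability $e^{-\Lambda}$.

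*Step 4: two estimates on the tree.* For $\gamma>0$, the Poisson law of the offers at the root gives

$$P(\kappa\ge\gamma)=\int_{2\gamma}^\infty\Lambda^2e^{-2t}e^{-\Lambda e^{-(t-2\gamma)}}dt=e^{-4\gamma}\big(1-(1+\Lambda)e^{-\Lambda}\big). \qquad [7]$$

Next, for odd $\ell=2k+1$, we claim that

$$P(\text{a path of }\ell\text{ edges of }Q\text{ starts at the root})\le2/\ell. \qquad [8]$$

For $vj\in Q$, the symmetric quantity $y_{vj}-\xi_{v\to j}-\xi_{j\to v}$ equals $t_1-t_2$ at $v$ if the offer is the best, and $t_2-t_1$ if it is the second. Along a path in $Q$, best and second edges thus alternate, and $t_1-t_2$ keeps its value $\Gamma$ at the root. On $x>0$, this value has density $(1-e^{-\Lambda})e^{-x}$.

There are at most two choices for the first edge. Afterwards the path must always go to the child with the best offer. At $k$ prescribed interior vertices, that offer exceeds both zero and all other offers from children by at least $\Gamma$.

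The pairs (positive offer $t$, subtree $\tau$ of the child) form a Poisson process with product intensity $e^{a-t}dt\cdot e^{-\xi(\tau)}P(d\tau)$. Given the positive offers, the corresponding subtrees are therefore independent, with law $P$ tilted by $e^{-\xi}$. The same holds inside a tilted subtree, because the tilt depends only on the positive offers at its top vertex. Under the tilted law, the best child leads by at least $x>0$ with probability

$$\frac1{\mathbb Ee^{-\xi}}\int_x^\infty\Lambda e^{-2t}e^{-\Lambda e^{-(t-x)}}dt\le e^{-2x}.$$

Revealing the offers one generation at a time bounds the probability in [8] by $2\int_0^\infty e^{-x}e^{-2kx}dx=2/\ell$.

*Step 5: return to the finite graph.* Define $u,\kappa,M_0,Q$ in the finite graph from the messages $\xi^R$, breaking ties by index. From now on, $o(1)$ refers to $N\to\infty$ followed by $R\to\infty$.

Edges with $y\le0$ satisfy [6] automatically. Let $\mathcal E$ be the sum of the violations of [6] over positive edges, plus

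$$\sum_{vj\in M_0}(u_v+u_j-y_{vj})_++\sum_{v\text{ uncovered}}u_v .$$

This is a sum of local terms that tend to zero on the tree. The terms at $v$ total at most $2\sum_j(y_{vj})_+$, which has bounded second moment. Hence $\mathbb E\,\mathcal E=o(1)N$. The uncovered fraction and the estimates [7] and [8] also transfer, up to $o(1)$.

We now complete $M_0$ to a perfect matching. For $0\le t\le b^2/2$, comparison of Gaussian tails gives $P(y_{ij}>-t)\ge e^{t/2}/N$. Let $N$ be large and $s\ge N/L^2$. A given set of $s$ sites then contains no edge heavier than $-4\log(4N/s)$ with probability at most

$$\exp\Big(-\frac{s^2}4\cdot\frac{16N}{s^2}\Big)=e^{-4N}.$$

Outside an event of probability $2^Ne^{-4N}$, every such set contains such an edge.

Match the uncovered set $S$ greedily until fewer than $N/L^2$ sites remain, and finish arbitrarily. The greedy part loses at most $N\omega(|S|/N)$, where $\omega(x)=4x\log(4e/x)$ is concave and increasing on $[0,1]$. The last edges and the exceptional event lose $o(N)$ in expectation, since $\|\max|y_{ij}|\|_2=O(L)$. As $y(M_0)\ge\sum_vu_v-\mathcal E$,

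$$\mathbb E\Big[\sum_vu_v-y(M^*)\Big]\le N\big(\omega(e^{-\Lambda})+o(1)\big). \qquad [9]$$

*Step 6: counting.* Let $\mathcal N=|M\setminus Q|+|M'\setminus Q|$. Summing [6] over $M$ and over $M'$, and using [5], gives

$$\mathcal N\le2\,\#\{v:\kappa_v<\gamma\}+\gamma^{-1}\Big(2\sum_vu_v-2y(M^*)+2\mathcal E+\theta N\Big).$$

Call a site *bad* if it lies on a cycle of $Q$ or starts a path of $\ell$ edges in $Q$. By [8] and the local convergence to a tree, the expected fraction of bad sites is at most $2/\ell+o(1)$.

Any other site belongs to a path component of $Q$ with fewer than $2\ell$ vertices. If it lies on an alternating cycle of $M\triangle M'$, that cycle contains an edge outside $Q$ touching the component. Each such edge accounts for at most $4\ell$ sites. So $2|M\setminus M'|\le\#\{\text{bad sites}\}+4\ell\mathcal N$, and [7] and [9] yield

$$\frac{\mathbb E|M\setminus M'|}{n}\le\frac2\ell+4\ell\Big(8\gamma+2(1+\Lambda)e^{-\Lambda}+\frac{2\omega(e^{-\Lambda})+\theta}\gamma\Big)+o(1).$$

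Choose $\ell$ large, then $\gamma$ small, then $\theta$ small and $a$ large, and finally $R$ large. The right side is below $\varepsilon$ for all large $N$. □

### 4.2. *Weights given by local affinities*

**Lemma 5.** *For every $\lambda\ge0$, $\ |\mathbb EZ_\lambda(W)-\mathbb EZ_\lambda(g)|\le KnL^{7/6}\rho^{1/3}$.*

*Proof.* Take $g$ independent of the windows. Let $W^{(i)}$ agree with $W$ on edges inside $\{1,\dots,i\}$ and with $g$ elsewhere. The arrays $W^{(i)}$ and $W^{(i-1)}$ differ only on the edges $ij$ with $j<i$, and no other entry involves $X_i$.

As a function of these edges, $Z_\lambda$ is a selection function with $\Delta=2$, indexed by the partners of $i$ in $M$ and $M'$. Apply Lemma 3 with $B=0$ and sum over $i$. □

## 5. Prediction of the disulfide connectivity

Let a new protein have $2n\ge4$ windows drawn from $\mu$, independently of the training data. Let $M^*$ be a perfect matching of maximal true affinity. It is the actual connectivity when $H=0$ and all matchings are allowed. It is also the most probable connectivity under the Gibbs law of $w$ at any temperature.

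### 5.1. *Consistency of Naive Bayes*

Here $N$ bounds the sizes of the training proteins and of the new one, $L=\log N$, and $\delta$ is given by [4].

**Theorem 3.** *For every $\varepsilon\in(0,1)$ there is $c=c(\varepsilon,\eta,\Delta)>0$ such that, if*

$$L^{5/2}\Big(L^2\rho^{1/6}+\sqrt{|\mathcal C|/T}\Big)\le cz, \qquad [10]$$

*then Algorithm 1, with any $\alpha\in[0,1/2]$, satisfies $\mathbb E|\hat M\setminus M^*|\le\varepsilon n$.*

*Proof.* Since $z\le KL$, condition [10] gives $\delta\le Kc$. For small $c$, Theorem 2 therefore applies with $\zeta=\varepsilon/2$. Condition on training data in its good event, and put $B=\hat A/z-A$. Then $\|B\|_F\le KL\delta/(\varepsilon z)$.

The matching $\hat M$ is optimal for the weights $W_{ij}+\varphi_i^\top B\varphi_j$, so

$$\mathbb E[W(M^*)-W(\hat M)]\le2n\,\mathbb E\max_{i<j}|\varphi_i^\top B\varphi_j|\le\frac{KnL^2\delta}{\varepsilon z}.$$

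By the definition of $Z_\lambda$,

$$\lambda|\hat M\setminus M^*|\le Z_\lambda(W)-Z_0(W)+W(M^*)-W(\hat M).$$

Take $\theta$ from Lemma 4 for accuracy $\varepsilon/4$, and $\lambda=\theta/\sqrt L$. Lemmas 4 and 5 give

$$\frac{\mathbb E|\hat M\setminus M^*|}n\le\frac\varepsilon4+\frac{K\sqrt L}\theta\Big(\delta+\frac{L^2\delta}{\varepsilon z}\Big)\le\frac\varepsilon4+\frac{Kc}{\theta\varepsilon}.$$

This is at most $\varepsilon/2$ for small $c$. The bad training event contributes at most $\varepsilon/2$. □

For example, fix a letter distribution and a symmetric table that is not of the form $a(x)+a(y)$, and use them at all $m$ positions of the simple coding. Train only on proteins with two bridges, observed in their ground state or at a fixed temperature. By Property 1, $z$ is bounded below. The fraction of wrong bridges then tends to zero whenever

$$\log n=o(m^{1/54})\qquad\text{and}\qquad T\gg m\log^5 n .$$

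### 5.2. *Inconsistency of the Bayes posterior*

One might expect a better classifier of pairs to give better matchings. Consider the exact posterior

$$r_{ij}=P(ij\in M^*\mid X_i,X_j).$$

Let $\psi(r)$ be $r$, $\log r$ or $\log\frac r{1-r}$. Let $M^\psi$ maximize $\sum_{ij\in M}\psi(r_{ij})$, with any convention for infinite values.

**Theorem 4.** *Fix $n\ge2$ and $\eta$. Suppose that all proteins have $n$ bridges, that all perfect matchings are allowed and that $H=0$. Along any sequence of models with $\rho\to0$ and $T/|\mathcal C|\to\infty$,*

$$P(\hat M\ne M^*)\to0,\qquad\text{whereas}\qquad\liminf P(M^\psi\ne M^*)>0 .$$

*Proof.* The first statement follows from Property 1 and Theorem 3.

Given $X_1,\dots,X_{i-1}$, the vector $(W_{ij})_{j<i}$ is a sum of independent terms. Its quantities $D$ and $\Theta$ tend to zero in probability, by the proof of Lemma 3. By Lyapunov's theorem, its conditional characteristic function tends in probability to the standard Gaussian one. Integrating out the windows one at a time shows that $W$ converges in law to $g$. It also shows that, given $(X_1,X_2)$, the law of the entries other than $W_{12}$ converges in probability to the standard Gaussian law.

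Define

$$\tau(y)=\max_{M\not\ni12}y(M)-\max_{M\ni12}\big(y(M)-y_{12}\big).$$

This Lipschitz function does not involve $y_{12}$. The edge $12$ is in every optimal matching if $y_{12}>\tau(y)$, and in none if $y_{12}<\tau(y)$. The function $\tau$ is made of finitely many nonzero linear forms, and it equals $t$ when all weights equal $t$. Hence $h(t)=P(\tau(g)<t)$ is continuous and strictly increasing. It follows that $r_{12}-h(W_{12})\to0$ in probability, and likewise for every edge.

The continuous, strictly increasing function $f=\psi\circ h$ is not affine. For the first two choices of $\psi$, it is bounded above. For the third, Gaussian concentration of $\tau(g)$ gives $f(t)/t\to\infty$ as $t\to\infty$.

So $f$ violates Jensen's midpoint equation somewhere. After a small perturbation we obtain numbers with

$$x_1+x_2>x_3+x_4,\qquad f(x_1)+f(x_2)<f(x_3)+f(x_4).$$

Give the edges $12,34,13,24$ the weights $x_1,x_2,x_3,x_4$. Give $56,78,\dots$ the weight 0, and all other edges a very negative weight. The unique optimal matching is $\{12,34,56,\dots\}$. After applying $f$, it is strictly beaten by $\{13,24,56,\dots\}$.

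Both facts persist, with a uniform margin, on a bounded open set of weights. That set has positive Gaussian measure, and the convergences above complete the proof. □

The posterior is asymptotically a nonlinear function of the standardized affinity. This distortion preserves the order of pairs but changes the order of sums. It could be undone by applying $h^{-1}$, which depends on $n$ and on the mechanism. Naive Bayes needs no such calibration.

## 6. Conclusion

When the local affinity is spread over many positions, counting letter pairs in positive and unlabeled examples recovers it despite the competition between sites. Temperature and non-local constraints change the scale of the score but, to leading order, not its direction. The score predicts the highest-affinity connectivity of proteins much larger than those used for training.

Two consequences concern the protocol of (Magnan, 2006). Proteins with different numbers of bridges can be pooled. Also, the unlabeled and negative readings of unbonded pairs are both consistent in this model, so the experimental advantage reported for the first must come from effects outside this regime.

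The results are asymptotic. We have not optimized the exponents, and the bounds are not informative for windows of twenty residues. The right relation between $\rho$ and $\log n$ remains open, between condition [10] and the counterexample of Section 3.2. The cases of correlated letters, of non-local energies that depend on the windows, and of sites whose valence is not prescribed also remain open.

## 7. References

Aldous D., « The ζ(2) limit in the random assignment problem », *Random Structures & Algorithms*, 18, 2001.

Brillinger D., « A generalized linear model with "Gaussian" regressor variables », *A Festschrift for Erich L. Lehmann*, 1983.

Chatterjee S., « A simple invariance theorem », arXiv:math/0508213, 2005.

Chernozhukov V., Chetverikov D., Kato K., « Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors », *The Annals of Statistics*, 41, 2013.

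Dembo A., Karlin S., Zeitouni O., « Critical phenomena for sequence matching with scoring », *The Annals of Probability*, 22, 1994.

Dupuy A., Galichon A., « Personality traits and the marriage market », *Journal of Political Economy*, 122, 2014.

Finkelstein A., Badretdinov A., Gutin A., « Why do protein architectures have Boltzmann-like statistics? », *Proteins*, 23, 1995.

Fox J., « Identification in matching games », *Quantitative Economics*, 1, 2010.

Gamarnik D., Nowicki T., Swirszcz G., « Maximum weight independent sets and matchings in sparse random graphs. Exact results using the local weak convergence method », *Random Structures & Algorithms*, 28, 2006.

Hamelryck T., Borg M., Paluszewski M., *et al.*, « Potentials of mean force for protein structure prediction vindicated, formalized and generalized », *PLoS ONE*, 5, 2010.

Karlin S., Altschul S., « Methods for assessing the statistical significance of molecular sequence features by using general scoring schemes », *PNAS*, 87, 1990.

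Li K.-C., Duan N., « Regression analysis under link violation », *The Annals of Statistics*, 17, 1989.

Magnan C. N., « Asymmetrical semi-supervised learning and prediction of disulfide connectivity in proteins », *Revue d'Intelligence Artificielle*, 20, p. 673-695, 2006.

Miyazawa S., Jernigan R., « Estimation of effective interresidue contact energies from protein crystal structures: quasi-chemical approximation », *Macromolecules*, 18, 1985.

Mullinax J., Noid W., « Recovering physical potentials from a model protein databank », *PNAS*, 107, 2010.

Peyré G., Poon C., Tron O., « Second-order geometry of optimal transport: cost identifiability and stability », arXiv:2604.22670, 2026.

Ruud P., « Sufficient conditions for the consistency of maximum likelihood estimation despite misspecification of distribution in multinomial discrete choice models », *Econometrica*, 51, 1983.

Taskar B., Chatalbashev V., Koller D., Guestrin C., « Learning structured prediction models: a large margin approach », *Proceedings of ICML*, 2005.

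Thomas P., Dill K., « Statistical potentials extracted from protein structures: how accurate are they? », *Journal of Molecular Biology*, 257, 1996.

Wästlund J., « Replica symmetry of the minimum matching », *Annals of Mathematics*, 175, 2012.
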